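# A Short Proof of Near-Optimality for Binary Compressed Sensing Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lu, Li, Kpalma and Ronsin compared the restricted isometry guarantees of regular binary matrices of a fixed size. Their main theorem singles out as near-optimal the matrix of largest column degree with girth larger than 4. This paper derives the guarantees used in that comparison, with the same constants, from one identity and the triangle inequality. A cross-multiplication then settles every case, including the dense case, which was previously treated only approximately. As a supplement, we compare actual restricted isometry constants. With unit columns, no regular binary matrix of the same size with fewer nonzero entries can match the constant of this matrix, as long as that constant is below one. Examples show that denser matrices can do better.

**Index Terms**

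binary matrix, compressed sensing, correlation, girth, near-optimal, restricted isometry property.

## I. Introduction

In compressed sensing, a vector $x\in\mathbb R^N$ with at most $k$ nonzero entries is to be recovered from $y=Ax$, where $A\in\mathbb R^{M\times N}$ and $M<N$. The quality of $A$ is commonly judged by the restricted isometry property (RIP) [1]. The restricted isometry constant (RIC) $\delta_k(A)$ is the least $\delta\ge0$ such that

$$
(1-\delta)\|x\|^2\le\|Ax\|^2\le(1+\delta)\|x\|^2 \tag{1}
$$

for all such $k$-sparse $x$. Multiplying $A$ by a positive scalar does not change the recovery problem, so one may rescale before applying (1) [2].

Binary matrices are cheap to store and apply, and have been studied from several directions. DeVore [3] constructed them from polynomials, and Chandar [4] showed that their RIP is inherently limited. Liu, Xia and Dai [5] bounded the coherence attainable with girth larger than 4. Lotfi and Vidyasagar [6] studied the best girth for guarantees based on the null space property.

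Lu, Li, Kpalma and Ronsin [7] asked which column degree is best. Let $D$ be the largest degree of a regular binary $M\times N$ matrix with girth larger than 4. Their main result [7, Theorem 4] says that a matrix attaining $D$ is near-optimal. The statement is informal, and its proof supplies the meaning: it compares explicit upper bounds on the rescaled RIC, which we call *guarantees*. Suppose a regular competitor has degree $d$, and $s$ is the largest number of rows shared by two of its columns. The assertion is that its guarantee is no better in three cases:

1. $d\le D$;
2. $D<d\le M/2$ and $d\le sD$;
3. $d>M/2$, under a further condition that is derived only approximately.

The only earlier proof known to us is that of [7]. Following Zhan [8], it bounds both extreme eigenvalues in each of three regimes. This involves sorting eigenvectors by sign, building comparison matrices of rank two, computing their spectra, and separating even and odd $k$. The familiar one-line coherence estimate [9] is no substitute, since it gives weaker constants.

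We show that the one-line estimate does suffice if the correlations are first centered at the midpoint of their range. The numerator and denominator of every guarantee then appear in the single identity (9), and no eigenvalue is computed. Splitting entries into midpoint and radius is a standard device for interval matrices [10]. The contribution here is its use to replace the spectral analysis of [7].

Cases 1 and 2 are recovered exactly. In case 3 the approximate condition is not literally sufficient (Example 4), and we replace it by a necessary and sufficient one. The latter holds automatically when the guarantee of the near-optimal matrix is below $1/2$. The asymptotic estimate [7, Theorem 2] is not needed for the comparison and is not treated here.

Section II fixes notation. Section III gives the RIP estimates and the near-optimality theorem. Section IV contains examples, and Section V concludes. **The whole proof of the main theorem consists of Lemma 1, Appendix A and the proof of Theorem 3.** Theorems 2 and 4, on actual RICs, are supplements.

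## II. Fundamentals of Regular Binary Matrices

Throughout, $M<N$ and $2\le k\le N$.

*Definition 1 (Regular binary matrix):* A matrix $A\in\{0,1/\sqrt d\}^{M\times N}$ is regular of degree $d$ if every column has $d$ nonzero entries and every row has $r=Nd/M$ of them. Its columns $a_i$ are unit vectors. Since $N>M$, we have $r\ge d+1$.

*Definition 2 (Overlap):* The overlap of two distinct columns is the number $o_{ij}=d\,a_i'a_j$ of rows in which both are nonzero. Put

$$
s=\max_{i\ne j}o_{ij}\ge1,\qquad t=\max\{0,\,2d-M\}.
$$

Two $d$-subsets of an $M$-set share at least $t$ elements, so $t\le o_{ij}\le s$.

*Definition 3 (Girth and maximal degree):* The Tanner graph joins a row to a column when their common entry is nonzero. Its girth is the length of a shortest cycle, and exceeds 4 exactly when $s=1$. As in [7], we consider sizes $M\times N$ for which some regular matrix has $s=1$ and $d\ge2$. We write $D$ for the largest such degree, and $A_*$ for any such matrix of degree $D$.

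**Lemma 1** *(Correlation of a regular binary matrix):*

(a) If $s=1$, then $d^2\le M$. In particular, $D\le M/2$.

(b) The mean of $a_i'a_j$ over $i\ne j$ is $\bar\mu=(r-1)/(N-1)$. If $d>M/2$, then $\bar\mu\ge1/2$, and hence $d\le2s$.

*Proof:* (a) Take $d+1$ columns through one row. Their supports are otherwise disjoint, so $M\ge1+(d+1)(d-1)=d^2$. Also $D^2\ge2D$.

(b) Each of the $d$ rows of a column meets $r-1$ other columns, so $\sum_{j\ne i}a_i'a_j=r-1$. If $d>M/2$, then $2r\ge N+1$, whence $s/d\ge\bar\mu\ge1/2$. ■

## III. Regular Binary Matrices for Compressed Sensing

### A. One RIP guarantee for every girth

**Theorem 1** *(RIP guarantee):* For a regular binary matrix $A$, put

$$
P=(3k-2)s-(k-2)t,\qquad Q=4d+(k-2)(s+t). \tag{2}
$$

Then

$$
\delta_k\big(\sqrt{4d/Q}\;A\big)\le\beta_k(A):=P/Q. \tag{3}
$$

*Proof:* See Appendix A. ■

Substituting the value of $t$ gives

$$
\beta_k(A)=
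\begin{cases}
\dfrac{(3k-2)s}{(k-2)s+4d}, & d\le M/2,\\[3mm]
\dfrac{(3k-2)s+(k-2)(M-2d)}{(k-2)s-(M-2d)k+2M}, & d>M/2.
\end{cases} \tag{4}
$$

These are the two branches of RIP-3 in [7, Theorem 3]. The first, with $s=1$, is RIP-1 in [7, Theorem 1]. The rescaling in (3) is also present in [7], where the RIC is computed as the difference of the extreme eigenvalues divided by their sum.

### B. Bounds on the actual RIC

**Theorem 2** *(Two-sided RIC estimate):* Every regular binary matrix satisfies

$$
\max\Big\{\min\Big(1,\frac{k-1}{d}\Big),\ (k-1)\bar\mu\Big\}\le\delta_k(A)\le\frac{(k-1)s}{d}. \tag{5}
$$

*Proof:* See Appendix B. ■

The upper bound is the usual coherence estimate [9]. The lower bound tests $A$ on vectors that are constant on their support, an idea used by Chandar [4] and by Nelson and Nguyen [11].

### C. Main result: the near-optimal binary matrix

**Theorem 3** *(Near-optimal guarantee):* Let $B$ be any regular binary $M\times N$ matrix, with parameters $d,s,t$. Then

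$$
\beta_k(A_*)\le\beta_k(B) \tag{6}
$$

holds if and only if

$$
\Delta:=(3k-2)(sD-d)-(k-2)(D+k-1)\,t\ \ge\ 0. \tag{7}
$$

In particular:

1. If $d\le D$, then (6) holds, and it is strict unless $d=D$ and $s=1$. Thus no regular binary matrix with fewer nonzero entries matches the guarantee of $A_*$.
2. If $D<d\le M/2$, then (6) holds exactly when $d\le sD$.
3. If $d>M/2$, then (6) holds whenever $k\le2D-3$. This range includes every $k$ with $\beta_k(A_*)<1/2$.

*Proof:* By Lemma 1(a) and (4), $\beta_k(A_*)=(3k-2)/(4D+k-2)$. With $P,Q$ taken for $B$, the difference $\beta_k(B)-\beta_k(A_*)$ therefore has the sign of

$$
(4D+k-2)P-(3k-2)Q=4\Delta .
$$

This proves the criterion. If $d\le M/2$, then $t=0$ and $\Delta$ has the sign of $sD-d$, which gives 1 and 2.

If $d>M/2$, then $d\le2s$ by Lemma 1(b). Together with $t\le s$, this gives

$$
\Delta\ge s\big[(3k-2)(D-2)-(k-2)(D+k-1)\big]=s\big[k(2D-k-3)+2\big],
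$$

which is positive for $k\le2D-3$. Finally, $\beta_k(A_*)<1/2$ gives $4D>5k-2\ge2k+4$, so $k\le2D-3$. ■

This completes the proof of the main theorem of [7]. The recovery threshold used there is $0.4652<1/2$. So whenever the guarantee of $A_*$ meets that threshold, the dense case needs no side condition.

A comparison of upper bounds does not by itself order the actual constants. Theorem 2 supplies such an ordering for matrices with unit columns.

**Theorem 4** *(Near-optimal actual RIC):* Let $B$ be a regular binary $M\times N$ matrix of degree $d$ with $\delta_k(B)<1$. Then $\delta_k(A_*)\le\delta_k(B)$ if $d\le D$, if $d\ge M/D+1$, or if $d>M/2$. The inequality is strict if $d<D$. For every $d$,

$$
\delta_k(A_*)\le\frac{\sqrt M+1}{D}\,\delta_k(B). \tag{8}
$$

*Proof:* Put $m=\max\{1/d,\bar\mu\}$, computed for $B$. By (5) and $\delta_k(B)<1$,

$$
\delta_k(A_*)\le(k-1)/D,\qquad \delta_k(B)\ge(k-1)m.
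$$

Lemma 1(b) gives $\bar\mu>(r-1)/N>(d-1)/M$, and also $\bar\mu\ge1/2$ when $d>M/2$. Hence $m\ge1/D$ in each of the three ranges, and $m>1/D$ when $d<D$.

For (8), either $d\le\sqrt M+1$ or $(d-1)/M>1/\sqrt M$. In both cases $m\ge1/(\sqrt M+1)$. ■

## IV. Examples

The examples show the scope of the theorems. They are not used in any proof.

### A. Sizes with a bounded near-optimality factor

*Example 1:* Let $q$ be a prime power and $M=q^2+q+1$. Singer's theorem [12] gives a set of $q+1$ residues modulo $M$ in which each nonzero residue occurs exactly once as a difference. Fix an integer $c\ge2$, let $q\ge2c-1$, and choose $c$ disjoint subsets of this set, each of size $\lfloor(q+1)/c\rfloor$.

The translates of these subsets are the column supports of a regular $M\times cM$ matrix. It has $s=1$, since an overlap of two would repeat a difference. So for $N=cM$ the factor in (8) is at most $(q+2)/\lfloor(q+1)/c\rfloor$, which tends to $c$ as $q\to\infty$.

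### B. Limits of near-optimality

*Example 2 (No universal factor):* Let $q\ge7$ be prime, $M=q^2$ and $N=q^3$. A regular matrix with $d=2$ and $s=1$ exists: normalize the incidence matrix of the graph on $\mathbb Z_M$ with differences $\pm1,\dots,\pm q$. A pair of rows lies in at most one column of $A_*$, which gives the Johnson bound $ND(D-1)\le M(M-1)$ (see [5]). Thus $D(D-1)<q$, so $D<\sqrt q+1$ and $2D<q$.

Let $B$ be DeVore's matrix [3], whose column supports are the graphs in $\mathbb F_q^2$ of the polynomials of degree at most two. It is regular with $d=q$ and $s=2$. Hence $d>sD$, a possibility conjectured not to occur in the discussion following [7, Theorem 4]. By (5),

$$
\frac{\delta_2(A_*)}{\delta_2(B)}\ge\frac{\sqrt M}{2D}\longrightarrow\infty\qquad(q\to\infty).
$$

For these sizes, (8) is therefore sharp up to a factor $2+o(1)$.

*Example 3 (Case 2 of Theorem 3 concerns guarantees only):* Keep the sizes of Example 2, with $q\ge11$. Let $f(z)$ vanish on a set of $(q+1)/2$ points containing $0$, and equal $z^3$ elsewhere. For every affine function $\ell$, replace the column $z^2+\ell$ of $B$ by $f+\ell$. The resulting matrix $B_1$ is still regular.

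The columns $f+\ell$ and $\ell$ overlap in $(q+1)/2$ rows. Counting roots shows that all other overlaps are at most $2+3=5$. Thus $D<d\le M/2$ and $d\le sD$. Each column has at most one overlap above 5, so Gershgorin's theorem gives $\delta_k(B_1)\le1/2+5k/q$. For $k=6D$ this bound tends to $1/2$.

On the other hand, $A_*$ has $qD\ge k$ columns through one row. The Gram matrix of $k$ of them has eigenvalues $1+(k-1)/D$ and $1-1/D$. Every rescaling of $A_*$ therefore has RIC at least $k/(2D+k-2)>3/4$. So case 2 would be false if read as a statement about actual constants.

*Example 4 (The approximate dense condition):* For $d>M/2$, the condition proposed in [7] is $D\ge(k+1)t/(6s+2t)$. Take $M=5$ and $N=10$, so that $D=2$. Let the supports of $A_*$ be all pairs of rows, and those of $B$ all triples. Then $(d,s,t)=(3,2,1)$.

For $k=5$ the proposed condition holds, but $\beta_5(A_*)=13/11>23/21=\beta_5(B)$. It therefore cannot stand in for (7) at all orders. By Theorem 3, such a failure requires $\beta_k(A_*)\ge1/2$.

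## V. Conclusion

Centering the column overlaps reduces the guarantees compared in [7] to one identity, and the comparison itself to the sign of (7). Among regular binary matrices with RIC below one, the same matrix also has the least actual RIC against all competitors that are no denser. Against the others, it is within a factor $(\sqrt M+1)/D$.

## Appendix A
## Proof of Theorem 1

*Proof:* Let $x$ be a $k$-sparse unit vector. We have

$$
d\|Ax\|^2=d+\sum_{i\ne j}o_{ij}x_ix_j,\qquad \sum_{i\ne j}x_ix_j=\Big(\sum_ix_i\Big)^2-1.
$$

Subtracting the midpoint $(s+t)/2$ from each overlap therefore gives

$$
4d\|Ax\|^2-Q=(s+t)\Big[2\Big(\sum_ix_i\Big)^2-k\Big]+2\sum_{i\ne j}(2o_{ij}-s-t)\,x_ix_j. \tag{9}
$$

By Cauchy–Schwarz, $(\sum_i|x_i|)^2\le k$. So the bracket lies in $[-k,k]$, and $\sum_{i\ne j}|x_ix_j|\le k-1$. Since $|2o_{ij}-s-t|\le s-t$,

$$
\big|\,4d\|Ax\|^2-Q\,\big|\le k(s+t)+2(k-1)(s-t)=P.
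$$

Dividing by $Q$ gives (3). ■

*Remark:* The extremal patterns noted in [7] can also be read from (9). Its value is $P$ when $k$ columns have all overlaps equal to $s$ and $x=1/\sqrt k$ on them. Its value is $-P$ when $k$ columns form two equal halves, with overlaps $t$ inside each half and $s$ across, and $x=\pm1/\sqrt k$ according to the half. If both patterns occur in $A$, no rescaling improves (3).

## Appendix B
## Proof of Theorem 2

*Proof:* For a $k$-sparse unit vector,

$$
\big|\|Ax\|^2-1\big|\le\frac sd\sum_{i\ne j}|x_ix_j|\le\frac{(k-1)s}{d}.
$$

For the lower bounds, take $n$ columns, $2\le n\le k$, with mean pairwise correlation $\nu$. The vector equal to $1/\sqrt n$ on them and zero elsewhere has $\|Ax\|^2=1+(n-1)\nu$. Hence $\delta_k(A)\ge(n-1)\nu$.

Since $r\ge d+1$, we may choose $n=\min\{k,d+1\}$ columns through one row. Then $\nu\ge1/d$, which gives the first lower bound. The average of $\nu$ over all sets of $k$ columns is $\bar\mu$, so some such set has $\nu\ge\bar\mu$. This gives the second. ■

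## References

[1] E. Candès and T. Tao, "Decoding by linear programming," *IEEE Transactions on Information Theory*, vol. 51, no. 12, pp. 4203–4215, 2005.

[2] S. Foucart and M.-J. Lai, "Sparsest solutions of underdetermined linear systems via $\ell_q$-minimization for $0<q\le1$," *Applied and Computational Harmonic Analysis*, vol. 26, no. 3, pp. 395–407, 2009.

[3] R. A. DeVore, "Deterministic constructions of compressed sensing matrices," *Journal of Complexity*, vol. 23, no. 4–6, pp. 918–925, 2007.

[4] V. Chandar, "A negative result concerning explicit matrices with the restricted isometry property," preprint, 2008.

[5] X.-J. Liu, S.-T. Xia, and T. Dai, "Deterministic constructions of binary measurement matrices with various sizes," arXiv:1407.1756.

[6] M. Lotfi and M. Vidyasagar, "Compressed sensing using binary matrices of nearly optimal dimensions," *IEEE Transactions on Signal Processing*, 2020; arXiv:1808.03001.

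[7] W. Lu, W. Li, K. Kpalma, and J. Ronsin, "Near-optimal binary compressed sensing matrix," manuscript of April 15, 2013; see also HAL hal-00803985. Theorem numbers refer to that manuscript.

[8] X. Zhan, "Extremal eigenvalues of real symmetric matrices with entries in an interval," *SIAM Journal on Matrix Analysis and Applications*, vol. 27, no. 3, pp. 851–860, 2005.

[9] J. Bourgain, S. Dilworth, K. Ford, S. Konyagin, and D. Kutzarova, "Explicit constructions of RIP matrices and related problems," *Duke Mathematical Journal*, vol. 159, no. 1, pp. 145–185, 2011.

[10] J. Rohn, "Bounds on eigenvalues of interval matrices," *Zeitschrift für Angewandte Mathematik und Mechanik*, vol. 78, suppl. 3, pp. S1049–S1050, 1998.

[11] J. Nelson and H. L. Nguyen, "Sparsity lower bounds for dimensionality reducing maps," arXiv:1211.0995.

[12] J. Singer, "A theorem in finite projective geometry and some applications to number theory," *Transactions of the American Mathematical Society*, vol. 43, no. 3, pp. 377–385, 1938.
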